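# Confounding hidden behind small carryover in marginal structural models dependent on partial treatment history

Claude

*Autonomous unpublished manuscript*

## Abstract

When a marginal structural model (MSM) depends only on the last few treatments, it is attractive to omit the earlier factors of the inverse probability (IP) weights. Seya, Taguri and Ishii support this with a graphical result: if treatment moves the covariates and early treatment has no path to the outcome except through recent treatment, then the early post-baseline covariates cannot confound. In applications the carryover of early treatment is at best small. This raises two questions: (i) whether small carryover implies small confounding bias, uniformly in the number $K$ of time points, and (ii) whether another estimator can succeed when it does not. We answer both for stationary Markov covariate and treatment processes, with a bounded outcome that may depend arbitrarily on the covariate history. Exactly three cases occur. In the first, the bias is at most twice the carryover, up to a vanishing baseline term, and the shortened weights are asymptotically minimax. In the second, zero carryover removes the bias, but exponentially small carryover permits the largest possible bias. In the third, even zero carryover permits it. In the last two cases every estimator needs exponentially many subjects. For covariates driven by the previous treatment, we determine the boundaries between the cases. With a binary covariate and rare treatment switches, the direction of the treatment–covariate feedback decides which case applies.

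## 1 Introduction

Many long-term treatments act through a biomarker that also guides prescribing. For example, a drug lowers uric acid, and the next prescription depends on the uric acid level. The effect of always versus never treating is then commonly estimated by IP-weighting of an MSM [1]. The usual stabilized weights (SW) contain one factor per time point and become unstable over long follow-up. Two alternatives keep only the last $m$ factors: the restricted stabilized weights (RSW) of history-restricted MSMs [2], and the partial stabilized weights (PSW) of Seya, Taguri and Ishii [3].

Theorem 4 of [3] gives an appealing reason why the early factors should be unnecessary. If an early covariate affected the outcome, the treatment that moves this covariate would affect the outcome too. Absence of carryover should therefore imply absence of early confounding. This argument leaves two questions.

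The first is its stability. The theorem assumes that certain paths are absent from a graph, whereas an MSM describes only the size of the carryover. We need to know whether small carryover gives small bias, with a constant that does not deteriorate as $K$ grows.

The second concerns other estimators. If the shortened weights fail, a pretest, a longer window or a different method might repair them.

Both answers depend on whether the observed covariate histories could have been produced by randomizing among treatment schedules fixed at baseline. If so, omitting the early weights amounts to averaging the MSM over those schedules. If not, the discrepancy accumulates over time and can hide a complete reversal of the treatment effect. We prove this classification, locate its boundary for covariates driven by the previous treatment, and find the limiting minimax risk. For finite covariate spaces we also characterize the exponential rate of the required sample size.

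The distinction between null hypotheses for static and dynamic regimes goes back to Robins [4], and the fragility of inferences from exact null relations is studied in [5]. Hu and Wager [6] justify truncated weights by mixing of a state that determines the outcome. Here the outcome may remember the entire covariate history. Jajoo [7] proves an exponential lower bound for a specially constructed partially observed process, whereas we decide for each process in our class whether such a bound holds.

The closest mathematical precedents are in information theory. Gray [8] determined when a symmetric binary Markov chain is the output of a binary symmetric channel, and his threshold is a special case of our Theorem 2. Permuter, Asnani and Weissman [9] inverted a channel matrix to reproduce without feedback an output law obtained with feedback. We use the same inversion in Lemma 2. Our proofs also use invariant cones [10], betting martingales [11], information projections [12], and the link between relative entropy and importance sampling [13].

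Section 2 gives the setting, and Section 3 reviews the weights. Section 4 states the results, Section 5 works out examples, and Section 6 discusses limitations. All proofs are in the appendices.

## 2 The data structure and estimand

We observe $n$ independent copies of $(L(0),A(0),\ldots,L(K-1),A(K-1),Y)$. The covariates $L(k)$ lie in a standard Borel space, $A(k)\in\{0,1\}$, and $Y\in[0,1]$. As in [3], an overbar denotes history up to a time, an underbar denotes history from a time onward, and $a_j$ denotes $j$ copies of $a$. We write $a'=1-a$.

Fix $m\ge1$ and put $N=K-m\ge1$. We call $A(0),\ldots,A(N-1)$ the early treatments. The estimand is
$$\theta^{(K)}=\mathbb E[Y^{1_K}]-\mathbb E[Y^{0_K}].$$
Besides the identifiability assumptions (A1)–(A3) of Appendix A, we assume the following throughout.

**(B1)** Given the past, $L(k+1)$ has density $f_{A(k)}(\cdot\mid L(k))$ with respect to a $\sigma$-finite measure. For every $l$, the laws $f_0(\cdot\mid l)$ and $f_1(\cdot\mid l)$ differ.

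**(B2)** For $k\ge1$, $\mathbb P[A(k)=a\mid\bar L(k),\bar A(k-1)]=g(a\mid L(k),A(k-1))>0$. The chain $(L(k),A(k))$ is stationary, irreducible, aperiodic and geometrically ergodic.

**(B3)** $\mathbb E[Y\mid\bar L,\bar A]$ is a function of $(\bar L,\underline A(N))$.

Assumption (B3) says that early treatment acts through the covariates. Section 4.4 explains how direct effects fit into this setting. We call $(f_0,f_1,g)$ the *design*. The design and $m$ stay fixed as $K$ grows, while the outcome model may change with $K$.

For $\bar b=(b_0,\ldots,b_{N-1})\in\{0,1\}^N$, let $\gamma_a(\bar b,l)=\mathbb E[Y^{\bar b,a_m}\mid L(0)=l]$. We define the *carryover* as
$$\Delta=\max_{a}\ \operatorname*{ess\,sup}_{l}\ \max_{\bar b,\bar c}\ |\gamma_a(\bar b,l)-\gamma_a(\bar c,l)|. \tag{1}$$
It vanishes when the MSM conditional on $L(0)$ involves only the last $m$ treatments. If that MSM has only main effects $\psi_j a(K-j)$, then $\Delta=\sum_{j>m}|\psi_j|$.

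## 3 Review of IP-weights based on partial treatment history

### 3.1 Restricted and partial stabilized weights

We treat the weights as known. Define
$$V_a=\prod_{k=N}^{K-1}\frac{I(A(k)=a)}{g(a\mid L(k),A(k-1))},\qquad \lambda_a(b)=\frac{\mathbb P[A(N)=a\mid A(N-1)=b]}{\mathbb P[A(N)=a]}. \tag{2}$$
After constants are cancelled, the estimators for $w\in\{rsw,psw\}$ are
$$\hat\theta^{(m)}_w=\frac{\sum_iU_{1,i}Y_i}{\sum_iU_{1,i}}-\frac{\sum_iU_{0,i}Y_i}{\sum_iU_{0,i}},$$
with $0/0=0$. Here $U_a=V_a$ for RSW and $U_a=\lambda_a(A(N-1))V_a$ for PSW. Their limits are $\theta_w^{(m)}=\mathbb E[U_1Y]-\mathbb E[U_0Y]$.

Our PSW numerator conditions on the previous treatment only. It equals the numerator in [3] whenever the treatment process is Markov, as it is in Section 4.2.

### 3.2 The link between carryover and confounding

In each arm, the SW estimator converges to an average of $\mathbb E[Y^{\bar b,a_m}]$ over $\bar b$ [3, equation (B.2.2)]. Its asymptotic bias is therefore at most $2\Delta$.

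We ask whether RSW and PSW have a comparable guarantee. Define
$$B_w(K,\eta)=\sup\,|\theta_w^{(m)}-\theta^{(K)}|,$$
where the supremum is over outcome models satisfying (B3) and $\Delta\le\eta$. Always $B_w\le2$. A value near 2 means that an effect near $-1$ can be reported as an effect near $1$, or conversely.

## 4 Main results

### 4.1 Three types of design

Given $L(0)=l_0$, let $f_{\rm obs}(\cdot\mid l_0)$ be the observed density of $(L(1),\ldots,L(N))$. Its density under the fixed schedule $\bar b$ is
$$f_{\bar b}(l_1,\ldots,l_N\mid l_0)=\prod_{k=0}^{N-1}f_{b_k}(l_{k+1}\mid l_k).$$
Consider the representation
$$f_{\rm obs}(\cdot\mid l)=\sum_{\bar b}\omega(\bar b\mid l)\,f_{\bar b}(\cdot\mid l), \tag{3}$$
whose coefficients necessarily sum to one. We classify designs as follows.

- **Type I:** for every $N$ and almost every $l$, (3) holds with $\omega\ge0$.
- **Type II:** for every $N$ and almost every $l$, (3) holds with real $\omega$, but the design is not of type I.
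- **Type III:** all other designs.

The type does not involve the outcome. The next lemma, proved in Appendix C.1, shows how $\omega$ enters the estimators.

**Lemma 1.** *For designs of type I or II, almost surely,*
$$\mathbb E[V_aY\mid L(0)]=\sum_{\bar b}\omega(\bar b\mid L(0))\,\gamma_a(\bar b,L(0)),$$
$$\mathbb E[\lambda_a(A(N-1))V_aY\mid L(0)]=\sum_{\bar b}\omega(\bar b\mid L(0))\,\lambda_a(b_{N-1})\,\gamma_a(\bar b,L(0)).$$

Put $\Lambda_a=\mathbb E[\lambda_a(A(N-1))\mid L(0)]$ and $\kappa_K=\sum_a\mathbb E|\Lambda_a-1|$. The term $\kappa_K$ measures the imbalance in $L(0)$ left by PSW, and it tends to zero by (B2). Our first theorem is proved in Appendix C.2.

**Theorem 1.** *For $w\in\{rsw,psw\}$, the worst-case bias behaves as follows.*

*(i) In type I, for all $K>m$ and $\eta\ge0$,*
$$B_{rsw}(K,\eta)\le2\eta,\qquad B_{psw}(K,\eta)\le2\eta+\kappa_K.$$

*(ii) In type II, $B_{rsw}(K,0)=0$ and $B_{psw}(K,0)\le\kappa_K$. However, there is $c>0$ such that $B_w(K,e^{-cK})\to2$ as $K\to\infty$.*

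*(iii) In type III, $B_w(K,0)\to2$. This remains true if the MSM is required to be exactly $\psi_0+\psi_1a(K-1)$.*

*The term $\kappa_K$ can be omitted for outcomes with $\gamma_a(a_N,l)$ free of $l$.*

In particular, if $B_{rsw}(K,\eta)\le C\eta$ holds for all $K$ and $\eta$ with some constant $C$, then it holds with $C=2$.

For a binary covariate, $\omega$ has an explicit form. Put $\rho(l)=f_1(1\mid l)-f_0(1\mid l)$ and
$$T_k(1)=\frac{L(k+1)-f_0(1\mid L(k))}{\rho(L(k))},\qquad T_k(0)=1-T_k(1).$$
Appendix C.3 proves the following.

**Lemma 2.** *Suppose $L(k)\in\{0,1\}$.*

*(i) The design is of type I or II, and $\omega(\bar b\mid l)=\mathbb E[\prod_{k<N}T_k(b_k)\mid L(0)=l]$.*

*(ii) For each $K$, $B_{rsw}(K,\eta)\le C_K\eta$, with equality for sufficiently small $\eta$, where*
$$C_K=\sum_a\mathbb E\sum_{\bar b}\{\omega(\bar b\mid L(0))-I(\bar b=a_N)\}_+ .$$

*(iii) Suppose $g\ge\delta>0$ and $|\rho(l)|\ge\rho>0$. If changing $l$ changes each of $g(1\mid l,a)$ and $f_a(1\mid l)$ by at most $\delta^2\rho^2/5$, the design is of type I.*

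By (iii), type I contains an open set of binary designs, including designs with confounding and serially dependent covariates.

### 4.2 The boundaries between the types

The definition of type I involves infinitely many inequalities. We now solve them when the covariate is driven by the previous treatment, so that $f_a(\cdot\mid l)=f_a(\cdot)$. Five of the six simulations in [3] have this form. The treatment process is then a Markov chain. Its switching and stationary probabilities are
$$\epsilon_a=\mathbb P[A(k)=a'\mid A(k-1)=a],\qquad \nu_a=\frac{\epsilon_{a'}}{\epsilon_0+\epsilon_1}.$$

Consider the condition that, for some constants $d_0,d_1$ and almost every $l$,
$$\{g(a'\mid l,a)-\epsilon_a\}f_a(l)=d_a\{f_a(l)-f_{a'}(l)\},\qquad a=0,1. \tag{4}$$
A binary covariate always satisfies (4), with
$$d_a=\frac{\{g(1\mid1,a)-g(1\mid0,a)\}\,f_a(0)f_a(1)}{f_0(1)-f_1(1)}.$$

We call the feedback *compensating* if $d_0,d_1>0$. An example is a treatment that lowers a biomarker and is prescribed more often when the biomarker is high. We call it *reinforcing* if $d_0,d_1<0$, so that the value produced by treatment makes further treatment more likely.

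Write $s_a=\epsilon_a+d_a$. The next theorem is proved in Appendix C.4.

**Theorem 2.** *Suppose $f_a(\cdot\mid l)$ does not depend on $l$. If $L(k)$ and $A(k)$ are independent, the design is of type I. Otherwise it is of type III if and only if (4) fails. When (4) holds, types I and II are separated as follows.*

*(i) The design is of type I if and only if there are $z_0,z_1\ge0$ with $z_0+z_1\le1$ such that*
$$z_{a'}t\ \le\ s_at+d_{a'}(1-t)\ \le\ (1-z_a)t \tag{5}$$
*for $a=0,1$ and $t\in\{z_a,1-z_{a'}\}$.*

*(ii) Under compensating feedback, it is of type I if and only if*
$$\min_{0<z\le\nu_a}\left\{\frac{d_{a'}}{z}+\frac{s_a}{1-z}\right\}\le1,\qquad a=0,1. \tag{6}$$

*(iii) Under reinforcing feedback with $\epsilon_0+\epsilon_1\le1$, it is of type I if and only if*
$$(\epsilon_0+d_0-d_1)(\epsilon_1+d_1-d_0)\ge\left(\sqrt{-d_0}+\sqrt{-d_1}\right)^2. \tag{7}$$

The restriction $\epsilon_0+\epsilon_1\le1$ means that successive treatments are nonnegatively correlated. Appendix C.5 derives three consequences.

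**Corollary 1.** *In the setting of Theorem 2, let the covariate be binary.*

*(i) If $\epsilon_0=\epsilon_1=\epsilon\le1/2$ and $d_0=d_1=d$, the design is of type I if and only if*
$$-\frac{\epsilon^2}{4}\le d\le\frac{(1-\epsilon)^2}{4}.$$

*(ii) Compensating feedback of any strength gives type I whenever*
$$\epsilon_0+\epsilon_1\le|f_1(1)-f_0(1)|.$$

*(iii) Start from any design with reinforcing feedback, and multiply all switching probabilities $g(a'\mid l,a)$ by $t>0$. For sufficiently small $t$, the resulting design is of type II.*

Strong association between successive treatments is the setting for which PSW was proposed. By (ii) and (iii), it protects the shortened weights under compensating feedback and removes that protection under reinforcing feedback.

If the design is symmetric and $g$ ignores the previous treatment, (i) reduces to $\rho^2\ge1-\{\epsilon/(1-\epsilon)\}^2$, where $\rho=|f_1(1)-f_0(1)|$. This is Gray's threshold [8].

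### 4.3 Minimax risk

We now allow every estimator, including those that know the design. Let
$$R(n,K,\eta)=\inf_{\hat\theta}\ \sup_{\Delta\le\eta}\ \mathbb E|\hat\theta-\theta^{(K)}|,$$
with the supremum again over outcomes satisfying (B3). The constant estimator $0$ shows that $R\le1$. The following limits are established in Appendix C.6.

**Theorem 3.** *There is $c>0$ such that, for fixed $\eta\in[0,1/2]$, as $n\to\infty$ with $n\le e^{cK}$,*
$$R(n,K,\eta)\longrightarrow\begin{cases}2\eta&\text{in type I},\\ I(\eta>0)&\text{in type II},\\ 1&\text{in type III}.\end{cases}$$
*The RSW and PSW estimators attain the limit in type I, and in type II when $\eta=0$.*

Thus the shortened weights are optimal in type I, including the constant. In the other types, once any carryover is allowed, no estimator improves in the worst case on ignoring the data.

For finite covariate spaces we can characterize the sample size that restores the guarantee $2\eta$. Let $f_{\rm st}$ be the stationary law of $r$ consecutive covariates. Define
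$$D_r=\min_{l,\omega}\ \mathrm{KL}\Big(\sum_{\bar b\in\{0,1\}^r}\omega(\bar b)f_{\bar b}(\cdot\mid l)\ \Big\|\ f_{\rm st}\Big),$$
where $\omega$ ranges over probability distributions and KL is relative entropy. Appendix C.7 proves our last theorem.

**Theorem 4.** *Suppose the covariate space is finite and every $f_a(l'\mid l)$ is positive. Then $D=\lim_r D_r/r$ exists, and $D=0$ if and only if the design is of type I. For fixed $0<\eta<1/2$, as $K\to\infty$:*

*(i) if $\limsup K^{-1}\log n<D$, then $R(n,K,\eta)\to1$;*

*(ii) if $\liminf K^{-1}\log n>D$, then $\limsup R(n,K,\eta)\le2\eta$.*

### 4.4 Remarks

Direct effects of early treatment can be accommodated by including $A(k-1)$ in $L(k)$. Then (B3) is automatic, and Theorems 1 and 3 apply to the enlarged design. In the setting of Section 4.2, the enlarged $f_0$ and $f_1$ have disjoint supports, so (4) forces $d_0=d_1=0$. The enlarged design is therefore of type III unless treatment ignores the covariates. Mediation through the covariates is thus essential to the positive result.

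Theorem 1(iii) is consistent with Theorem 4 of [3], because our outcomes have a path from the early covariates. It does show that Lemma 1(ii) of [3], which identifies the history-restricted effect with $\sum_{j\le m}\psi_j$, needs more than the MSM. The proof there uses one error term for all regimes, which is an additional assumption.

The lower bound for types II and III compares a reversed effect with the model $Y=A(K-1)$, which satisfies (A7)–(A10) of [3]. At the sample sizes of Theorem 3, no test distinguishes these two models. This includes the closed testing procedures and the pretest of [3].

## 5 Examples

### 5.1 A Gaussian covariate

The first simulation in [3] has $L(k)\mid A(k-1)\sim N(A(k-1),1)$ and $g(1\mid l,a)=\operatorname{expit}(-3+l+4a)$. Consider its stationary version.

After division by $f_a$, the left side of (4) is bounded and nonconstant, while the right side is either zero or unbounded. Also, $L(k)$ and $A(k)$ are dependent, since $\mathbb P[A(k)=1\mid L(k)=l]$ tends to 0 and 1 in the two tails. The design is therefore of type III. The simulated outcome depends only on the last covariate and treatment, so the simulation does not encounter this bias.

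### 5.2 A binary biomarker

Let $L(k)=1$ indicate a high value, with $f_0(1)=(1+\rho)/2$ and $f_1(1)=(1-\rho)/2$. Take
$$g(1\mid l,a)=0.1+0.8a+\xi\{l-f_a(1)\}.$$
Then $\epsilon_0=\epsilon_1=0.1$ and $d_0=d_1=\xi(1-\rho^2)/(4\rho)$. Table 1 evaluates Corollary 1(i).

**Table 1.** Ranges of the feedback coefficient $\xi$, rounded. All other admissible values give type II.

| $\rho$ | Allowed by positivity | Type I |
|---|---|---|
| 0.4 | $(-0.333,\ 0.143)$ | $[-0.0048,\ 0.143)$ |
| 0.2 | $(-0.250,\ 0.167)$ | $[-0.0021,\ 0.167)$ |
| 0.1 | $(-0.222,\ 0.182)$ | $[-0.0010,\ 0.082]$ |

In the first two rows, every compensating rule is of type I. In the third, the effect on the biomarker is too weak to cover the strongest compensating rules. In all three, slight reinforcing feedback gives type II.

## 6 Concluding remarks

Small carryover justifies omitting the early IP-weights, uniformly over follow-up length, exactly when the covariate process can be reproduced by randomizing schedules at baseline. This condition can hold under strong confounding and fail under weak confounding. For a binary biomarker driven by the previous treatment, Corollary 1(ii) verifies it from the direction of the feedback, the switching rates and the effect of treatment on the biomarker.

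The negative results are asymptotic and concern the worst outcome model. Their exponential rates may be small, so they need not imply a large bias over short follow-up. For binary covariates, Lemma 2(ii) gives the exact RSW constant at each $K$. We have not found a closed form for $D$, or for the type I boundary when covariates also depend on their own past. Restrictions on how the outcome combines past covariates may give useful intermediate bounds in types II and III.

## A Identifiability assumptions

For every regime $\bar a$ and time $k$, we assume:

- **(A1) Consistency:** $Y=Y^{\bar a}$ on $\{\bar A=\bar a\}$.
- **(A2) Sequential exchangeability:** $Y^{\bar a}\perp A(k)\mid\bar L(k),\bar A(k-1)$.
- **(A3) Positivity:** both treatment values have positive conditional probability, almost surely.

Every outcome model constructed below satisfies these assumptions when the variables are generated in time order with independent errors.

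## B Preparation of proofs

### B.1 Removing the last $m$ time points

Write $\mathbb E_{\bar b}$ for expectation when the early treatments are set to $\bar b$. Let $\zeta$ be the regression function in (B3), and put
$$h_a(l_0,\ldots,l_N)=\int\zeta(l_0,\ldots,l_{K-1},a_m)\prod_{k=N}^{K-2}f_a(l_{k+1}\mid l_k)\,dl_{N+1}\cdots dl_{K-1}.$$
The g-formula [4], and cancellation of the factors $g$ in (2), give
$$\gamma_a(\bar b,l)=\mathbb E_{\bar b}[h_a\mid L(0)=l],\qquad \mathbb E[V_aY\mid\bar L(N),\bar A(N-1)]=h_a. \tag{B.1}$$
Taking $Y=1$ shows that $V_a$ has conditional mean one. Hence $\mathbb E[U_a]=1$.

For a function $H=H(\bar L(N))\in[0,1]$, let $\mathcal Y(H)$ be the model in which $Y=A(K-1)$ with conditional probability $H$, and $Y=1-A(K-1)$ otherwise. In this model $h_1=H$ and $h_0=1-H$, so
$$\theta^{(K)}=\mathbb E_{1_N}[H]+\mathbb E_{0_N}[H]-1,\qquad \theta_w^{(m)}\ge1-C\,\mathbb E[1-H]. \tag{B.2}$$
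The constant $C$ depends only on the design, because $\lambda_0$ and $\lambda_1$ are bounded. The carryover is the largest oscillation of $\mathbb E_{\bar b}[H\mid L(0)]$ over $\bar b$.

### B.2 A separating function

**Lemma B.1.** *If the design is not of type I, there are $r\ge1$ and a measurable $\phi=\phi(L(0),\ldots,L(r))$ with $|\phi|\le1$ such that*
$$\mathbb E[\phi]>0,\qquad \mathbb E_{\bar b}[\phi\mid L(0)=l]\le0\quad\text{for all }\bar b\in\{0,1\}^r\text{ and all }l.$$
*In type III, all the conditional expectations can be made zero.*

*Proof.* Choose $r$ for which (3) has no nonnegative solution on a set of $l$ of positive probability. For each $l$, put $S=\sum_{\bar b}f_{\bar b}$. Since treatment probabilities are at most one, $f_{\rm obs}\le S$.

Minimize
$$\int_{S>0}e^2/S,\qquad e=f_{\rm obs}-\sum_{\bar b}x_{\bar b}f_{\bar b},$$
over $x\ge0$. A minimizer exists because a finitely generated cone is closed. Choose the one of least Euclidean norm. It is measurable in $l$, being the limit of the unique ridge-penalized minimizers.

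Set $\phi=e/\{S(1+\|x\|_1)\}$ where $S>0$, and $\phi=0$ elsewhere. Then $|\phi|\le1$. The first-order conditions give $\int\phi f_{\bar b}\le0$ and $\sum_{\bar b}x_{\bar b}\int\phi f_{\bar b}=0$. Consequently,
$$\int\phi f_{\rm obs}=(1+\|x\|_1)^{-1}\int_{S>0} e^2/S.$$
This is nonnegative for all $l$ and positive with positive probability.

In type III, choose $r$ for which (3) has no real solution with positive probability, and minimize over all real $x$. The first-order conditions are then equalities. ∎

### B.3 Accumulating the discrepancy

We use the following result of Dedecker and Gouëzel [14]. For a stationary, irreducible, aperiodic and geometrically ergodic chain, there is a constant $C_0$ such that
$$\mathbb P[|\Phi-\mathbb E\Phi|>t]\le2\exp\Big\{-t^2\Big/\Big(C_0\sum_kc_k^2\Big)\Big\} \tag{B.3}$$
whenever $\Phi$ is a function of finitely many coordinates and changing coordinate $k$ changes $\Phi$ by at most $c_k$.

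For a function $\phi$ of $r+1$ covariates, write
$$J=\lfloor N/r\rfloor,\qquad \phi_j=\phi(L(jr),\ldots,L(jr+r)),\quad 0\le j<J.$$

**Lemma B.2.** *Let $|\phi|\le1$ and $\delta=\mathbb E[\phi]>0$. There is $c>0$ such that, for all large $K$, there are a function $H(\bar L(N))\in[0,1]$ and a constant $Z_0\le e^{-cK}$ with the following properties.*

*(i) $\mathbb E[1-H]\le e^{-cK}$.*

*(ii) If $\mathbb E_{\bar b}[\phi_j\mid\bar L(jr)]\le0$ for all $j$, then $\mathbb E_{\bar b}[H\mid L(0)]\le Z_0$. Equality holds if all these conditional means are zero.*

*Proof.* Define
$$Z_0=\operatorname{expit}(-J\delta^2/16),\qquad Z_{j+1}=Z_j+\tfrac\delta4Z_j(1-Z_j)\phi_j,\qquad H=Z_J.$$
The sequence stays in $(0,1)$. Under the hypothesis of (ii), it is a supermartingale, and it is a martingale in the case of equality. This proves (ii).

For $|x|\le1/2$, we have $\log(1+x)\ge x-x^2$ and $-\log(1-x)\ge x$. Therefore
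$$\operatorname{logit}Z_{j+1}-\operatorname{logit}Z_j=\log\frac{1+\frac\delta4(1-Z_j)\phi_j}{1-\frac\delta4Z_j\phi_j}\ge\frac{\delta\phi_j}{4}-\frac{\delta^2}{16}.$$
On the event $\sum_j\phi_j\ge3J\delta/4$, it follows that $\operatorname{logit}H\ge J\delta^2/16$.

The sum has mean $J\delta$ and involves $Jr+1$ coordinates, each of which changes it by at most 4. By (B.3),
$$\mathbb E[1-H]\le e^{-J\delta^2/16}+2\exp\left\{-\frac{J^2\delta^2}{256\,C_0(Jr+1)}\right\}.$$
Since $J/K\to1/r$, this bound and $Z_0$ are at most $e^{-cK}$ for some $c>0$ and all large $K$. ∎

### B.4 A two-point bound

Consider two binary outcome models with regressions $\zeta,\tilde\zeta$ and effects $\theta,\tilde\theta$. Their laws for one subject have total variation distance $\mathbb E|\zeta-\tilde\zeta|$. Integrate $|\hat\theta-\theta|+|\hat\theta-\tilde\theta|\ge|\theta-\tilde\theta|$ against the minimum of the two sample densities. The larger of the two risks is then at least
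$$\tfrac12|\theta-\tilde\theta|\,\{1-n\,\mathbb E|\zeta-\tilde\zeta|\}. \tag{B.4}$$
For $\mathcal Y(H)$ and $\mathcal Y(1)$, we have $\mathbb E|\zeta-\tilde\zeta|=\mathbb E[1-H]$. The model $\mathcal Y(1)$ has effect 1 and no carryover.

## C Proofs

### C.1 Proof of Lemma 1

The first identity follows by integrating $h_a$ against (3) and using (B.1).

For the second, condition on $L(0)=l$. Let $j_b$ be the joint density of $(L(1),\ldots,L(N-1))$ and the event $A(N-1)=b$. Then
$$f_{\rm obs}=\sum_bj_b\,f_b(l_N\mid l_{N-1}).$$
The two densities $f_b(\cdot\mid l_{N-1})$ are linearly independent by (B1). Comparing their coefficients with those in (3) gives, almost everywhere,
$$j_b\,f_b(l_N\mid l_{N-1})=\sum_{\bar b:\,b_{N-1}=b}\omega(\bar b\mid l)f_{\bar b}.$$
Multiply by $\lambda_a(b)h_a$, sum over $b$, integrate, and use (B.1). ∎

### C.2 Proof of Theorem 1

In type I, Lemma 1 expresses $\mathbb E[V_aY\mid L(0)]$ as a convex combination of numbers within $\Delta$ of $\gamma_a(a_N,L(0))$. Each RSW arm therefore has bias at most $\Delta$.

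Taking $Y=1$ in Lemma 1 gives $\Lambda_a=\sum_{\bar b}\omega(\bar b\mid L(0))\lambda_a(b_{N-1})$. Hence, for PSW,
$$\big|\mathbb E[U_aY\mid L(0)]-\Lambda_a\gamma_a(a_N,L(0))\big|\le\Lambda_a\Delta.$$
Since $\mathbb E[\Lambda_a]=1$, the bias in arm $a$ is at most
$$\Delta+\big|\mathbb E[(\Lambda_a-1)\gamma_a(a_N,L(0))]\big|.$$
This proves (i) and the assertion about omitting $\kappa_K$. When $\Delta=0$, the argument does not use the sign of $\omega$. This proves the first part of (ii).

In type II or III, take $\phi$ from Lemma B.1 and $H$ from Lemma B.2. By (B1), the hypothesis of Lemma B.2(ii) holds for every schedule. The model $\mathcal Y(H)$ thus has $\Delta\le e^{-cK}$. By (B.2), $\theta^{(K)}\to-1$ and $\theta_w^{(m)}\to1$.

In type III, $\mathbb E_{\bar b}[H\mid L(0)]=Z_0$ for every $\bar b$. Hence $\Delta=0$ and
$$\mathbb E[Y^{\bar a}\mid L(0)]=1-Z_0+(2Z_0-1)\,a(K-1).\qquad∎$$

### C.3 Proof of Lemma 2

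(i) Under a schedule $\bar c$, $T_k(b)$ has conditional mean $I(c_k=b)$ given $\bar L(k)$. Iterating from the last time point gives
$$\mathbb E_{\bar c}\Big[\prod_kT_k(b_k)\ \Big|\ L(0)\Big]=I(\bar c=\bar b). \tag{C.1}$$
The $2^N$ densities $f_{\bar b}$ are therefore a basis of the functions on $\{0,1\}^N$. Integrating $\prod_kT_k(b_k)$ against (3) identifies the coefficients.

(ii) The bias in arm $a$ is
$$\mathbb E\sum_{\bar b}\{\omega(\bar b\mid L(0))-I(\bar b=a_N)\}\gamma_a(\bar b,L(0)).$$
The coefficients sum to zero, which gives the bound. Let $S_a(l)$ be the set of schedules with positive coefficient. For small $\eta$, a binary outcome can have conditional mean
$$\tfrac12+(2a-1)\eta\sum_{\bar b\in S_a(L(0))}\prod_kT_k(b_k)\qquad\text{when }A(K-1)=a.$$
By (C.1), $\gamma_a(\bar b,l)=\frac12+(2a-1)\eta I(\bar b\in S_a(l))$, and the bound is attained.

(iii) For a function $u(l,a)$, put $\nabla u(a)=u(1,a)-u(0,a)$ and
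$$(\mathcal T_bu)(l,e)=\mathbb E[T_k(b)\,u(L(k+1),A(k))\mid L(k)=l,\ A(k-1)=e].$$
Given $A(k)$, split the expectation into a product of means and a covariance. This gives
$$(\mathcal T_bu)(l,e)=g(b\mid l,e)\{u(0,b)+f_b(1\mid l)\nabla u(b)\}+(2b-1)\sum_aG_a(l,e)\nabla u(a),$$
where $G_a(l,e)=g(a\mid l,e)f_a(0\mid l)f_a(1\mid l)/\rho(l)$.

Put $\xi=\delta^2\rho^2/5$ and $\tau=2\delta\rho^2\le1$. We have $\sum_a|G_a|\le1/(4\rho)$. Changing in turn $g$, the variance $f_a(0\mid l)f_a(1\mid l)$ and $1/\rho(l)$ gives
$$\sum_a|G_a(1,e)-G_a(0,e)|\le\frac{\xi}{2\rho}+\frac\xi\rho+\frac{\xi}{2\rho^2}\le\frac{2\xi}{\rho^2}.$$

Suppose $u>0$ and $\max|\nabla u|\le\tau\min u$. Put $v=\min_lu(l,b)$. The expression in braces lies in $[v,2v]$, so
$$\mathcal T_bu\ge\delta v-\frac{\tau v}{4\rho}\ge\frac{\delta v}{2},$$
$$|\nabla\mathcal T_bu|\le2\xi v+\xi\tau v+\frac{2\xi\tau v}{\rho^2}\le5\xi v=\frac{\tau\delta v}{2}.$$
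Thus $\mathcal T_bu$ satisfies the same two conditions as $u$. So does the constant function 1. Extending the stationary chain to time $-1$, we obtain
$$\omega(\bar b\mid l)=\mathbb E[(\mathcal T_{b_0}\cdots\mathcal T_{b_{N-1}}1)(l,A(-1))\mid L(0)=l]>0.\qquad∎$$

### C.4 Proof of Theorem 2

Let $M(l)$ be the matrix with entries $M(l)_{ab}=f_a(l)g(b\mid l,a)$. Let the row vector $y(l)$ be the law of $A(0)$ given $L(0)=l$. By stationarity, $y(l)$ is proportional to $\nu M(l)$, and $\mathbb E[y(L(0))]=\nu$. Moreover,
$$f_{\rm obs}(l_1,\ldots,l_N\mid l)=y(l)M(l_1)\cdots M(l_N)\mathbf 1. \tag{C.2}$$

If $L(k)$ and $A(k)$ are independent, then $y(l)=\nu$, and (C.2) equals $\prod_k\sum_a\nu_af_a(l_k)$. The design is of type I.

Suppose they are dependent and the design is not of type III. For $N=2$, (C.2) equals $\sum_b\{y(l)M(l_1)\}_bf_b(l_2)$. By linear independence of $f_0,f_1$, both coordinates of $y(l)M(\cdot)$ lie in their span for almost every $l$. Two distinct values of $y(l)$ span $\mathbb R^2$. Hence every entry of $M$ lies in the span of $f_0,f_1$, which is (4).

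Conversely, (4) gives $M(l)=f_0(l)Q_0+f_1(l)Q_1$, where
$$Q_0=\begin{pmatrix}1-s_0&s_0\\-d_1&d_1\end{pmatrix},\qquad Q_1=\begin{pmatrix}d_0&-d_0\\s_1&1-s_1\end{pmatrix}.$$
Write $Q_{\bar b}=Q_{b_0}\cdots Q_{b_{N-1}}$. Then (3) has the unique solution $\omega(\bar b\mid l)=y(l)Q_{\bar b}\mathbf 1$.

Each $y(l)$ is a nonnegative combination of $\nu Q_0$ and $\nu Q_1$, and $\nu$ is an average of the $y(l)$. Therefore type I is equivalent to
$$\nu Q_{\bar b}\mathbf 1\ge0\quad\text{for every finite sequence }\bar b. \tag{C.3}$$

We record three facts. First, $Q_a\mathbf 1$ is the unit vector with index $a$. Second, $\det Q_a=d_{a'}$. Third, $\Pi=Q_0+Q_1$ is the treatment transition matrix, so every probability vector $y$ satisfies
$$y\Pi=(1-\epsilon_0-\epsilon_1)y+(\epsilon_0+\epsilon_1)\nu. \tag{C.4}$$

*Statement (i).* Let $\mathcal C(z)$ be the cone generated by probability vectors with $y_0\ge z_0$ and $y_1\ge z_1$. Every nonzero closed convex cone in the nonnegative quadrant has this form.

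If the probability vector $y$ has $y_a=t$, then $yQ_a$ has coordinate sum $t$, and its coordinate $a'$ is $s_at+d_{a'}(1-t)$. Thus (5) says exactly that both matrices map $\mathcal C(z)$ into itself.

Under (C.3), every $\nu Q_{\bar b}$ has nonnegative coordinates, by the first fact. The closed convex cone generated by $\nu$ and these vectors is invariant, which gives (5). Conversely, an invariant $\mathcal C(z)$ is also invariant under $\Pi$. It therefore contains $\nu=\lim_ky\Pi^k$, and (C.3) follows. This also shows that (5) implies $z_a\le\nu_a$.

*Statement (ii).* The right inequality of (5) at $t=z_a$ reads
$$s_az_a+d_{a'}(1-z_a)\le z_a(1-z_a).$$
Since $d_{a'}>0$, it forces $z_a>0$. Dividing by $z_a(1-z_a)$ gives (6).

Conversely, assume (6). By continuity, there is $z_a\in(0,\nu_a]$ at which the last display is an equality. Let $y^a$ be the probability vector whose coordinate $a$ is $z_a$. Then $y^aQ_a=z_ay^a$, and $\nu$ is a convex combination of $y^0$ and $y^1$. If these vectors coincide, their ray is invariant and we are done.

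Otherwise they form a basis. In this basis $Q_a$ is triangular, with positive diagonal entries $z_a$ and $d_{a'}/z_a$. Its remaining entry is the coefficient of $y^a$ in
$$y^{a'}Q_a=y^{a'}\Pi-z_{a'}y^{a'},$$
which is nonnegative by (C.4). Both matrices therefore preserve the cone generated by $y^0,y^1$, and (C.3) holds.

*Statement (iii).* Put $c_a=-d_a>0$ and $u_a=s_a+c_{a'}$. Then $u_0+u_1=\epsilon_0+\epsilon_1$, and the middle term of (5) is $u_at-c_{a'}$. Condition (7) becomes $u_0u_1\ge(\sqrt{c_0}+\sqrt{c_1})^2$.

Assume (5), and put $p=z_0z_1$. Its left inequality at $t=z_a$ gives $u_az_a\ge p+c_{a'}>0$. Hence $p>0$, and
$$u_0u_1\ge\frac{(p+c_0)(p+c_1)}{p}\ge(\sqrt{c_0}+\sqrt{c_1})^2.$$

Conversely, assume (7). Then $u_0,u_1>0$, and there is $p>0$ with $(p+c_0)(p+c_1)=u_0u_1p$. Set $z_a=(p+c_{a'})/u_a$. These numbers satisfy
$$z_0z_1=p,\qquad (u_a-z_{a'})z_a=c_{a'}.$$
Thus $z_{a'}<u_a$, so $z_0+z_1<1$, and the left inequality of (5) holds for all $t\ge z_a$. The right inequality follows from $u_a+z_a<u_0+u_1\le1$. ∎

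### C.5 Proof of Corollary 1

(i) For $d=0$, both matrices $Q_a$ are nonnegative. For $d<0$, (7) is $\epsilon^2\ge-4d$. For $d>0$, the minimum in (6) is $(\sqrt d+\sqrt{\epsilon+d})^2$, attained at a point below $1/2$. It increases with $d$ and equals one at $d=(1-\epsilon)^2/4$.

(ii) Put $\rho=|f_1(1)-f_0(1)|$. Evaluate (4) at the value $l_a$ for which $f_a(l_a)<f_{a'}(l_a)$. Nonnegativity of $g$ gives $d_a/\epsilon_a\le f_a(l_a)/\rho$. Also, $f_0(l_0)+f_1(l_1)=1-\rho$. At $z=\nu_a$, the expression in (6) is therefore
$$(\epsilon_0+\epsilon_1)\left(1+\frac{d_0}{\epsilon_0}+\frac{d_1}{\epsilon_1}\right)\le\frac{\epsilon_0+\epsilon_1}{\rho}\le1.$$

(iii) Both $\epsilon_a$ and $d_a$ are multiplied by $t$. The left side of (7) is multiplied by $t^2$, and its positive right side by $t$. ∎

### C.6 Proof of Theorem 3

*Upper bounds.* Let $\hat\mu_a$ be the weighted mean in arm $a$, and let $\mu_a=\mathbb E[U_aY]$. Since $|\hat\mu_a-\mu_a|\le1$,
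$$|\hat\mu_a-\mu_a|\le\Big|n^{-1}\sum_iU_{a,i}(Y_i-\mu_a)\Big|+\Big|n^{-1}\sum_iU_{a,i}-1\Big|.$$
Truncating $U_a$ at $t$ bounds the expectation of each term by $t/\sqrt n+2\mathbb E[U_aI(U_a>t)]$. By stationarity, the law of $U_a$ does not depend on $K$. Taking $t=n^{1/4}$ shows that the sampling error vanishes uniformly in $K$ and in the outcome model. Theorem 1 and $R\le1$ give all the upper bounds.

*Lower bounds in types II and III.* Apply (B.4) to $\mathcal Y(1)$ and the model $\mathcal Y(H)$ of Appendix C.2. For large $K$, both have $\Delta\le\eta$, provided $\eta>0$ in type II. Hence
$$R\ge(1-e^{-cK})(1-ne^{-cK}).$$

*Lower bound in type I.* For each $a$, let $E_a(l)=\{l':f_{a'}(l'\mid l)>f_a(l'\mid l)\}$ and
$$\phi^a(l,l')=I(l'\in E_a(l))-\int_{E_a(l)}f_a(\cdot\mid l).$$
This function has conditional mean zero under treatment $a$. Its observed mean is positive by (B1) and (B2). Lemma B.2 gives $H_a\in[0,1]$ with
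$$\mathbb E_{a_N}[H_a]\le e^{-cK},\qquad \mathbb E[1-H_a]\le e^{-cK}.$$
Consider the two binary outcomes with conditional means
$$\tfrac12\pm(2a-1)\eta(1-H_a)\qquad\text{when }A(K-1)=a.$$
Both have $\Delta\le\eta$. Their effects are $\pm\eta\sum_a\mathbb E_{a_N}[1-H_a]$, so (B.4) gives
$$R\ge2\eta(1-e^{-cK})(1-2ne^{-cK}).$$
In each case, the theorem follows with $c/2$ in place of $c$. ∎

### C.7 Proof of Theorem 4

Let $\beta>0$ be the smallest transition probability of $(L(k),A(k))$. Given any past, the probability of the next block of covariates lies between $\beta f_{\rm st}$ and $f_{\rm st}/\beta$. We first prove (i) with $\limsup_rD_r/r$ in place of $D$, and (ii) with $\liminf_rD_r/r$.

*Lower bound.* Fix $r$. For each $l$, let $f^*(\cdot\mid l)$ minimize the relative entropy to $f_{\rm st}$ among mixtures of the $f_{\bar b}(\cdot\mid l)$. Put $\phi=\log(f^*/f_{\rm st})$, which is bounded.

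Differentiating the relative entropy from $f^*$ toward $f_{\bar b}$ gives $\mathbb E_{\bar b}[\phi\mid L(0)=l]\ge D_r$. With the blocks of Appendix B.3, define
$$H=I\Big(\sum_j\phi_j<J(D_r-1)\Big).$$
Azuma's inequality gives $\mathbb E_{\bar b}[H\mid L(0)]\to0$, uniformly in $\bar b$ and $L(0)$. Under the observed law, $\mathbb E[e^{\phi_j}\mid\bar L(jr)]\le1/\beta$. Markov's inequality therefore gives
$$\mathbb E[1-H]\le\exp\{-J(D_r-1+\log\beta)\}.$$
By (B.2) and (B.4), $R\to1$ whenever $\limsup K^{-1}\log n<(D_r-1+\log\beta)/r$. Letting $r$ grow along a subsequence proves the lower bound.

*Upper bound.* Let $(l_*,\omega)$ attain $D_r$, and write $f_\omega=\sum_{\bar b}\omega(\bar b)f_{\bar b}$. We claim that
$$\max_l\mathrm{KL}(f_\omega(\cdot\mid l)\,\|\,f_{\rm st})\le D_r+O(\log r). \tag{C.5}$$

Write relative entropy as cross-entropy minus entropy. Deleting the first $t$ coordinates changes each term by $O(t)$. Under a common schedule, chains started at $l$ and $l_*$ can be coupled to agree after time $t$, except with probability $(1-\beta)^t$. For the remaining coordinates, the entropies then differ by $O(1+r(1-\beta)^t)$, by Fano's inequality. The cross-entropies satisfy the same bound, because $|\log f_{\rm st}|\le r\log(1/\beta)$. Taking $t=\lceil\beta^{-1}\log r\rceil$ proves (C.5).

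Choose $x$ with $\liminf_rD_r/r<x<\liminf K^{-1}\log n$. Consider the regime that draws $J$ independent treatment blocks from $\omega$ and sets the remaining early treatments to zero. Let $W$ be the likelihood ratio of $\bar L(N)$ under this regime to its observed law. With $\phi=\log(f_\omega/f_{\rm st})$,
$$\log W\le\sum_j\phi_j+(J+r)\log(1/\beta).$$
For a suitable large fixed $r$, (C.5) and Azuma's inequality show that $W\le e^{xK}$ with probability tending to one under this regime.

Estimate the mean in arm $a$ by
$$n^{-1}\sum_iW_iI(W_i\le e^{xK})V_{a,i}Y_i.$$
By (B.1), its expectation is within $o(1)$ of an average of $\mathbb E[Y^{\bar b,a_m}]$ over schedules. Its bias is thus at most $\eta+o(1)$. Since $V_a\le\beta^{-m}$ and $\mathbb E[WV_a]=1$, its variance is at most $\beta^{-m}e^{xK}/n\to0$. Both bounds are uniform in the outcome model, which proves the upper bound.

*The constant $D$.* Since $2\eta<1$, the two bounds would contradict each other if $\liminf D_r/r<\limsup D_r/r$. Hence $D$ exists. In type I, Theorem 3 with $n=K$ and statement (i) force $D=0$. In the other types, Theorem 3 with $n=\lfloor e^{cK}\rfloor$ and statement (ii) force $D\ge c>0$. ∎
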